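# High-Dimensional Distance Comparison Operations: Tight Bounds for an Unknown Distance Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance comparison operation (DCO) decides whether a stored $D$-dimensional vector lies within distance $r$ of a query. Gao and Long proved that `ADSampling` discards a vector at distance $(1+\alpha)r$ at expected cost $O(\min\{D,\alpha^{-2}\log(D/\delta)\})$, where $\delta$ is the failure probability. We give a linear-space method that, without knowing $\alpha$, reads
$$O\Big(1+\frac Dw\log\Big(1+\frac{\Lambda}{\alpha^2D}\Big)\Big)$$
words of $w\ge\log_2D$ bits in expectation. Here $\Lambda$ is $\log(1/\delta)$ plus an iterated logarithm, capped at $D$. For $\delta=1/\mathrm{poly}(D)$, the expected time at a fixed gap becomes constant instead of logarithmic in $D$. We also prove lower bounds for every encoding of a vector and every adaptive way of reading it. They match at every gap in $[2^{-w},2^w]$ when $\delta\le1/\log D$. For larger $\delta$, they show that the iterated logarithm is necessary.

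## 1 Introduction

Algorithms for approximate K nearest neighbor (AKNN) search spend much of their time checking candidates against a distance threshold, and most candidates fail the check. Gao and Long [11] named this check the *distance comparison operation* (DCO). Their method `ADSampling` rotates all vectors at random and reads coordinates until a hypothesis test rules the candidate out. Their main theorem bounds the expected number of coordinates read by
$$O\big(\min\{D,\ \alpha^{-2}\log(D/\delta)\}\big),\tag{1}$$
where $\alpha$ is the relative gap between the distance and the threshold. Later DCO methods exploit the data distribution [9, 25]. To our knowledge they do not improve (1) on arbitrary inputs; see the comparison in [26].

Three things are lost in (1). *First*, the term $\log D$ comes from a union bound over all stopping times. *Second*, every sampled coordinate costs a whole word, although a few bits near the scale of the threshold suffice. *Third*, for $\alpha\le\sqrt{\log(D/\delta)/D}$ the bound is that of a full scan.

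Sequential testing [8, 10] and quantization [4, 12, 17] suggest how to reduce these losses. However, one stored representation must serve every threshold and every gap, and its error must be relative to the distance, which can be far smaller than the norms. Optimality is a separate difficulty. A DCO chooses what to read after seeing the query, so lower bounds on the length of a code [1, 22] do not apply to it.

Our contributions are as follows.

1. We give a method, `BPSampling` (bit-plane sampling), with the cost stated in the abstract. It keeps the reliability of `ADSampling` and also allows $\delta=0$. If one counts whole real coordinates, as in [11], it replaces $\log(D/\delta)$ in (1) by $\Lambda$, which has a bound independent of $D$. (Section 3)
2. As a plug-in for AKNN algorithms, it removes the logarithmic factor from the time bounds of [11]. (Section 4)
3. We prove matching lower bounds. The main new case is that of small gaps, where more than a constant number of bits per dimension must be read. (Section 5)

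Section 6 discusses earlier work and Section 7 concludes. The longer proofs are in the appendices.

## 2 The Distance Comparison Operation

Let $\mathbf o$ be an object, $\mathbf q$ a query, $r>0$ a threshold, and $dis=\|\mathbf o-\mathbf q\|$.

**Definition 2.1** (after [11]). The object is *positive* if $dis\le r$ and *negative* otherwise. Its *gap* is $(dis-r)/r$. A method is *$\delta$-reliable* if it always rejects a negative object, and on a positive object rejects with probability at most $\delta$ and otherwise returns $dis$.

**Cost model.** A word has $w$ bits, where $\log_2D\le w\le D$ and $D$ exceeds an absolute constant. Coordinates are integers of magnitude at most $2^w$, and $r^2$ is a positive integer.

A *scheme* draws a random seed and uses it to encode $\mathbf o$ in at most $2^{O(w)}$ words. Given $\mathbf q$, $r$ and the seed, it reads these words adaptively. Let $T(\alpha)$ be the largest expected number of words read on an instance with gap at least $\alpha>0$. The scheme is not told $\alpha$. As in [11], rotations are computed in ideal arithmetic, and the $O(D^2)$ cost of transforming a query is shared by all its DCOs and counted separately.

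**Notation.** For $0\le\delta\le1/3$, put
$$L=\min\{D,\ln(1/\delta)\},\qquad \Lambda=\min\Big\{D,\ L+\ln\ln\big(e+\min\{\alpha^{-2},\alpha^2D\}\big)\Big\},\qquad \xi=\frac{\Lambda}{\alpha^2D}.$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 The `BPSampling` Method

### 3.1 Bit Planes of Randomly Transformed Vectors

The seed is a uniformly random orthogonal matrix $P$ and an independent offset $\mathbf b$, uniform on $[0,2^{4w})^D$. Put
$$\mathbf o'=\sqrt D\,P\mathbf o+\mathbf b,\qquad \mathbf q'=\sqrt D\,P\mathbf q+\mathbf b,\qquad \mathbf y=\mathbf o'-\mathbf q'.$$
Then $\mathbf y=dis\cdot Z$, where $Z$ is uniform on the sphere of radius $\sqrt D$. We have $\mathbb EZ_1^2=1$ and $\mathbb EZ_1^4\le3$. We use the concentration and Poincaré inequalities on this sphere.

**Lemma 3.1** (see [18]). *If $f$ is 1-Lipschitz and $u\ge1$, then $\mathbb P\{|f(Z)-\mathbb Ef(Z)|>C\sqrt u\}\le e^{-u}$. If $f$ is locally Lipschitz and almost surely differentiable at $Z$, then $\operatorname{Var}f(Z)\le C\,\mathbb E\|\nabla f(Z)\|^2$.*

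We store $\mathbf o$ and the two's complement digits of $\mathbf o'$ of weights $2^{-2w},\dots,2^{5w}$. The digits are stored twice: by coordinate, and by *bit plane*. The plane of a given weight holds that digit of all $D$ coordinates, $w$ to a word. The total is $O(D)$ words. The query is sliced in the same way. We may assume $r<2^{2w}$, since otherwise the object is positive.

Let $\Delta<H$ be powers of two, and define
$$\hat y_i=\Delta\big(\lfloor o_i'/\Delta\rfloor-\lfloor q_i'/\Delta\rfloor\big),\qquad \psi(v)=\min_{j\in\mathbb Z}(v-jH)^2 .$$
Always $|\hat y_i-y_i|<\Delta$. The planes of weights $\Delta,2\Delta,\dots,H/2$ determine $\hat y_i$ modulo $H$, and hence $\psi(\hat y_i)$. The more significant planes need not be read.

Suppose $\Delta\le2^{4w}$ is chosen independently of the seed. Given $P$, the offset makes the $\hat y_i$ independent, and each rounds $y_i$ without bias to an adjacent multiple of $\Delta$. The function
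$$\phi(v)=v^2-\psi(v)=\max_{j\in\mathbb Z}(2jHv-j^2H^2)$$
is convex, and is linear between consecutive multiples of $\Delta$. Therefore $\mathbb E[\psi(\hat y_i)\mid P]=\bar\psi(y_i)$, where
$$\bar\psi(v)=v^2-\phi(v)+\chi(v),\qquad \chi(v)=\Delta^2\{v/\Delta\}(1-\{v/\Delta\}),\tag{2}$$
and $\{\cdot\}$ is the fractional part. Away from the breakpoints,
$$|\chi'(v)|\le\Delta,\qquad|\phi'(v)|\le4|v|\,\mathbf 1\{|v|\ge H/2\}.\tag{3}$$

### 3.2 Incremental Sampling with Two Hypothesis Tests

The method runs in rounds $t=1,2,4,\dots$, with $t\le D$. In round $t$, put
$$d=\min\{tw,D\},\qquad k=\lceil tw/D\rceil,\qquad \nu=d\,4^k.$$
The round looks at $d$ dimensions with $O(k)$ bits each, and $\nu$ acts as its sample size. Either $k=1$ or $d=D$, and $\nu$ at least doubles from one round to the next.

By Lemma 3.1, we can fix $C_1\ge1$ such that
$$\mathbb P\Big\{\sum_{i\le d}Z_i^2>C_1(d+L)\Big\}\le e^{-2d-L}\quad\text{for all }d\le D.\tag{4}$$
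Fix a power of two $A\ge16\sqrt{C_1}$.

**The coarse test** is meant for $dis>Ar$. Read the first $t$ coordinates, and let $\mathrm{med}$ be a median of $|y_1|,\dots,|y_t|$, computed to within $r$. If $\mathrm{med}<r$, do nothing. Otherwise take the power of two $\Delta\in(\mathrm{med}/64,\mathrm{med}/32]$ and $H=2^{11}\Delta$. Reject if
$$S_0:=\sum_{i\le d}\Big(\sqrt{\psi(\hat y_i)}-\Delta\Big)_+^2>r^2\min\{D,C_1(d+L)\}.\tag{5}$$
Whatever $\Delta$ is, $S_0\le\sum_{i\le d}y_i^2$.

**The fine test** is meant for $dis\le Ar$. Take the power of two $\Delta\in(2^{-k-1}r,2^{-k}r]$ and $H=8A4^k\Delta$, so that $4A2^kr<H\le8A2^kr$. Put
$$S=\frac1d\sum_{i\le d}\psi(\hat y_i),\qquad\mu(\rho)=\mathbb E\bar\psi(\rho Z_1).$$
Then $\mathbb ES=\mu(dis)$. Dropping the high planes biases $S$, so we compare it with $\mu(r)$ instead of $r^2$.

**Lemma 3.2.** *We have $|\mu(r)-r^2|\le4^{-k}r^2$. If $0\le\rho\le r$, then $\mu(\rho)\le\mu(r)$. If $(1+\alpha)r\le\rho\le Ar$, then $\mu(\rho)\ge\mu(r)+\alpha r^2/2$.*

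*Proof.* By (3), $|\phi'(v)|\le16|v|^3/H^2$. Hence $0\le\mathbb E\phi(rZ_1)\le12r^4/H^2$. With $0\le\chi\le\Delta^2/4$, this gives the first claim. For $\rho\le Ar$,
$$|\mu'(\rho)-2\rho|\le48\rho^3/H^2+\Delta\le\rho+r/2,$$
so $\mu'(\rho)\ge\rho-r/2$. Integrating between $\rho$ and $r$ gives the other two claims. ∎

The next lemma, proved in Appendix A.1, shows that once all dimensions are in use, two more planes halve the bound on the random error.

**Lemma 3.3.** *There is a constant $C_2$ such that the following hold in every round when $dis\le Ar$.*

*(a) $\mathbb P\{S>\mu(dis)+C_2r^2\sqrt{u/\nu}\}\le e^{-u}$ for all $u\ge1$.*

*(b) $\operatorname{Var}S=O(r^4/\nu)$. If $k=1$, then also $\mathbb E(S-\mathbb ES)^4=O(r^8/\nu^2)$.*

*(c) If $dis\le r$, then always $S\le\mu(r)+C_2r^2\sqrt{D/\nu}$.*

Define
$$u(\nu)=\min\Big\{D,\ L+4+2\ln\Big(2+\min\Big\{\Big|\log_2\frac\nu L\Big|,\Big|\log_2\frac\nu D\Big|\Big\}\Big)\Big\}.$$
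Let $\hat\mu$ be any number within $r^2/\sqrt\nu$ of $\mu(r)$. The fine test rejects if
$$S>\hat\mu+(C_2+1)r^2\sqrt{u(\nu)/\nu}.\tag{6}$$

### 3.3 Summary and Theoretical Analysis

**Summary.**

> **Algorithm 1: `BPSampling`**
> 1. For $t=1,2,4,\dots$ with $t\le D$: if (5) or (6) holds, reject and stop.
> 2. Compute $dis$ from $\mathbf o$ and $\mathbf q$. Return it if $dis\le r$, and reject otherwise.

Round $t$ reads $O(t+k\lceil d/w\rceil)=O(t)$ words.

**Failure Probability Analysis.**

**Lemma 3.4.** *`BPSampling` is $\delta$-reliable.*

*Proof.* Step 2 is exact, so negative objects are always rejected. Let $dis\le r$.

Since $S_0\le r^2\sum_{i\le d}Z_i^2\le r^2D$, a coarse test can reject only if the event in (4) occurs for some $d$. This is impossible if $L=D$, and otherwise has probability at most $\delta/2$.

By Lemma 3.3(c), a fine test with $u(\nu)=D$ never rejects. This settles the case $L=D$. Any other fine test rejects with probability at most $e^{-u(\nu)}$, by Lemmas 3.2 and 3.3(a). The values of $\log_2\nu$ are at least 1 apart, so these probabilities sum to at most
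$$4\delta e^{-4}\sum_{j\ge0}(2+j)^{-2}\le\delta/2.\qquad∎$$

**Time Complexity Analysis.** Let $p_t$ be the probability that neither test of round $t$ would reject, whether or not the round is reached. Appendix A.2 proves the following.

**Lemma 3.5.** *If the gap is at least $\alpha$, then*
$$\sum_tt\,p_t=O\Big(1+\frac Dw\log(1+\xi)\Big),\qquad\sum_tkt\,p_t=O\Big(1+\frac{D\xi}w\Big).$$

**Theorem 3.6.** *For every $0\le\delta\le1/3$, `BPSampling` is $\delta$-reliable, stores $O(D)$ words per object, and never reads more than $O(D)$ words. Simultaneously for all $\alpha>0$,*
$$T(\alpha)=O\Big(1+\frac Dw\log\Big(1+\frac{\Lambda}{\alpha^2D}\Big)\Big).$$

*Proof.* Round $t$ is followed by round $2t$ or, if $t>D/2$, by Step 2. In either case the next stage reads $O(t)$ words and is reached with probability at most $p_t$. Apply Lemmas 3.4 and 3.5. ∎

**Corollary 3.7.** *(a) On a word RAM with population count, there is a $\delta$-reliable DCO with expected time $O(\min\{D,\ 1+\Lambda/(\alpha^2w)\})$ at gap $\alpha$.*

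*(b) In the model of [11], with arbitrary real inputs, there is a $\delta$-reliable DCO whose number $\hat D$ of sampled dimensions satisfies*
$$\mathbb E\hat D=O\big(\min\{D,\ 1+\Lambda/\alpha^2\}\big).$$

*Proof.* (a) Subtraction and absolute value of $O(k)$-bit numbers stored by planes take $O(k)$ operations per $w$ coordinates. Their squares are summed with one population count for each pair of planes. A median takes linear time. Thus round $t$ takes $O(kt)$ time once $\hat\mu$ is known.

If $4^k\ge D$, Lemma 3.2 allows $\hat\mu=r^2$. For each smaller $k$, the number $\mu(r)/\Delta^2$ depends only on $r/\Delta\in[2^k,2^{k+1})$. Since $|\mu'|=O(r)$, it suffices to tabulate it at $O(2^k\sqrt D)$ points. All objects share these $O(D)$ entries and the precomputed factors in (6).

Now apply the second bound of Lemma 3.5, and jump to Step 2 once $D$ operations have been spent.

(b) Use the schedule with $w=1$, so that $d=t$ and $k=1$. Read $y_1,\dots,y_t$ exactly and round them at random at query time. The proofs of Lemmas 3.2–3.5 use neither integrality nor $w\ge\log_2D$. ∎

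**`BPSampling` vs. `ADSampling`.** The table compares the expected numbers of words read when $w=\Theta(\log D)$. By Theorem 5.3, every entry in the last column is optimal.

| Regime | Bound (1) | Theorem 3.6 |
|---|---|---|
| $\delta=1/D$, $\sqrt{(\log D)/D}\le\alpha\le1$ | $\alpha^{-2}\log D$ | $\alpha^{-2}$ |
| $\delta=1/D$, $\alpha=D^{-1/2}$ | $D$ | $D\log\log D/\log D$ |
| $\delta=0$, $\alpha$ constant | $D$ | $D/\log D$ |

## 4 `BPSampling` as a Plug-in Component

Consider an AKNN algorithm that performs at most $N$ DCOs per query. Assume that its input and its own randomness are independent of our seed.

**Corollary 4.1.** *Answer its DCOs as in Corollary 3.7(a), with $\delta=\delta'/N\le1/3$. With probability at least $1-\delta'$, it performs the same DCOs and returns the same result as with exact comparisons. If $\log(N/\delta')=O(w)$, each DCO of the exact run that has gap $\alpha>0$ is answered in expected time $O(\min\{D,1+\alpha^{-2}\})$.*

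*Proof.* The instances in the exact run do not depend on the seed. The two runs agree until one of these instances is answered wrongly, so a union bound applies. Also $\Lambda=O(w)$. ∎

The corresponding bound in [11] is $O(\min\{D,\alpha^{-2}\log(DN/\delta')\})$.

## 5 Lower Bounds for Arbitrary Schemes

We use the standard passage to communication [21]. Alice holds $\mathbf o$, Bob holds $(\mathbf q,r)$, and the seed is public. Bob sends addresses, Alice returns words, and Bob announces the answer. A run with $t$ reads takes $O(w(1+t))$ bits. For a fixed seed, a protocol cut off after $\ell$ bits partitions the inputs into at most $2^\ell$ rectangles.

We make two preliminary observations.

- For $\alpha\le2^w$ we have $T(\alpha)\ge2/3$. Indeed, an instance with gap at least $\alpha$ exists, and a seed on which the scheme rejects it without reading also rejects $\mathbf o=\mathbf q$. Hence the expected communication is $O(wT(\alpha))$.
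- We may assume $L\ge L_0$ for any fixed constant $L_0$. To see this, run a constant number of independent copies and reject only if all of them reject.

The first lemma says that randomness in the leading digits of two independent vectors forces a Gaussian-size tail on their inner product, whatever the lower digits do.

**Lemma 5.1.** *There are constants $c_1\in(0,1)$ and $L_0$, and an odd integer $B\ge5$, with the following property. Let $L_0\le L\le m$, and divide $[-\frac12,\frac12)^m$ into $B^m$ equal cubes. Let $X,Y$ be independent random vectors in this set, each giving every cube probability at most $(4/B)^m$. Then for every real $\theta$,*
$$\mathbb P\big\{|\langle X,Y\rangle-\theta|\ge c_1\sqrt{mL}\big\}\ge e^{-L/2}.$$

The second lemma applies this to vectors with $K$ digits in base $B$. The product of digit $i$ of one vector and digit $K-1-i$ of the other has the same weight for every $i$. A reliable protocol must therefore learn $\Omega(m)$ bits about each of these $K$ pairs.

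**Lemma 5.2.** *There is a constant $c_0>0$ such that the following holds for $L_0$ large enough. Suppose that integers $m,K$ and a real $L'$ satisfy*
$$L_0\le L'\le m\le D-1,\qquad1\le K\le c_0\min\{m,w\},\qquad\delta\le e^{-L'},\qquad\alpha\le c_0B^{-K}\sqrt{L'/m}.$$
*Then every $\delta$-reliable scheme has $T(\alpha)=\Omega(mK/w)$.*

The lemmas are proved in Appendices B.1 and B.2.

**Theorem 5.3.** *Every $\delta$-reliable scheme with $0\le\delta\le1/3$ satisfies the following.*

*(a) For all $2^{-w}\le\alpha\le2^w$,*
$$T(\alpha)=\Omega\Big(1+\frac Dw\log\Big(1+\frac L{\alpha^2D}\Big)\Big).$$

*(b) Let $J=\lfloor\frac12\log_2D\rfloor$. For all but $O(\sqrt J)$ of the gaps $\alpha\in\{2^{-1},\dots,2^{-J}\}$,*
$$T(\alpha)=\Omega\Big(\frac{\log\log D}{\alpha^2w}\Big).$$

*Proof.* We prove (a) here for $\alpha\le\alpha_0$, where $\alpha_0$ is a small constant. Appendix B.3 treats larger $\alpha$, and Appendix B.4 proves (b).

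Put $L'=\min\{L,D-1\}$ and $\gamma=c_0^2L'/\alpha^2$. The last condition of Lemma 5.2 reads $mB^{2K}\le\gamma$.

If $\gamma<B^2(D-1)$, take $K=1$ and $m=\lfloor\gamma/B^2\rfloor$. For small $\alpha_0$ we have $m\ge\max\{L',1/c_0\}$. The lemma gives $T(\alpha)=\Omega(L/(\alpha^2w))$, which suffices.

Otherwise take $m=D-1$ and
$$K=\Big\lfloor\min\Big\{\tfrac12\log_B(\gamma/m),\ c_0\min\{m,w\}\Big\}\Big\rfloor\ge1.$$
Since $\alpha\ge2^{-w}$, we have $\log(1+L/(\alpha^2D))=O(w)$. It follows that $K=\Omega(\log(1+L/(\alpha^2D)))$, and the lemma again gives the claim. ∎

We have $\Lambda=O(L)$ when $\delta\le1/\log D$, when $\alpha\le D^{-1/2}$, and when $\alpha\ge1$. In each of these cases (a) matches Theorem 3.6. For every $\delta$, parts (a) and (b) together match Theorem 3.6 at all but an $O(1/\sqrt{\log D})$ fraction of the dyadic gaps between $D^{-1/2}$ and 1.

## 6 Related Work

**Distance Comparison Operations.** The problem, and the combination of a random rotation with incremental testing, are due to Gao and Long [11]. The methods in [9, 25] adapt the transformation and the test to the data, and PDX [16] changes the memory layout. ANSMET [19] is a hardware design that ends comparisons early after reading part of the bits and dimensions. Query-dependent reading for inner product estimation, measured by mean squared error, is studied in [2].

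**Quantization.** Bit sketches for a given distance scale go back to [17]. Random offsets and the removal of high digits are used in [4, 15], and modulo quantization is combined with a rotation in [20]. Section 3.1 takes these ideas from there. The expression $D\log(1+L/(\alpha^2D))$ originates with Alon and Klartag [1], as a code length for additive inner product error in the unit ball. Extended RaBitQ [12] attains it in a practical form, and Pagh and Sivertsen [22] treat error-free filters. These results fix the precision in advance, and their lower bounds concern storage. Theorem 3.6 concerns an unknown relative gap, and Theorem 5.3 allows far more to be stored than is read.

**Sequential Testing.** For independent samples, the iterated logarithm and its necessity are classical [8, 10]. Corollary 3.7(b) is essentially this phenomenon on the sphere. The use of nearly disjoint stopping windows in Appendix B.4 follows arguments such as that of [6].

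**Communication Complexity.** The bound $\Omega(\min\{D,\alpha^{-2}\})$ follows from the Gap-Hamming theorem of Chakrabarti and Regev [5]. The inequality of Hadar et al. [14] also yields a dependence on $\delta$ in the range where the bound is $O(D)$ bits. Ghadiri et al. [13] prove an $\Omega(D\log(1/\varepsilon))$ bound for inner products at the finer precision $\varepsilon/D$. Lemma 5.2 covers the range between these two, with the dependence on $\delta$. It borrows the two-sided comparison from Sherstov [23], and the use of anti-concentration in rectangles from [5, 23, 24]. We have not seen the pairing of complementary digits, or the use of the polar volume inequality [7], in this context.

## 7 Conclusion and Discussion

We determined the expected number of words that a reliable DCO must read, up to a constant factor, and attained it with one linear-space layout for all thresholds and gaps. For $\delta>1/\log D$ and $D^{-1/2}<\alpha<1$, optimality is proved for almost all dyadic gaps rather than for each gap.

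The lower bounds treat one object at a time and do not rule out sharing work across a database. The constants are not optimized, and we make no claim about measured running time.

## Appendix A: Analysis of `BPSampling`

### A.1 Proof of Lemma 3.3

Put $\sigma=r^2/\sqrt\nu$.

**The case $k=1$.** Here $H=O(r)$ and $0\le\psi\le H^2/4$, which gives (c). By Hoeffding's inequality given $P$, the variable $S-\mathbb E[S\mid P]$ is sub-Gaussian at scale $O(\sigma)$. The function $\bar\psi$ is $O(r)$-Lipschitz, so $\mathbb E[S\mid P]$ is an $O(\sigma)$-Lipschitz function of $Z$. Lemma 3.1 now gives (a) and (b).

**The case $d=D$.** If $dis\le r$, then
$$S\le\|\hat{\mathbf y}\|^2/D\le(r+\Delta)^2\le\mu(r)+4r^22^{-k}$$
by Lemma 3.2. This is (c).

Let $\Phi=\frac1D\sum_i\phi(y_i)$ and $\Xi=\frac1D\sum_i\chi(y_i)$, viewed as functions of $Z$. Since $\|\mathbf y\|$ is constant, (2) gives
$$S-\mathbb ES=\big(S-\mathbb E[S\mid P]\big)+(\Xi-\mathbb E\Xi)-(\Phi-\mathbb E\Phi).$$

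Given $P$, the two possible values of $\psi(\hat y_i)$ differ by at most $2\Delta(|y_i|+\Delta)$. The squares of these ranges sum to $O(D\Delta^2r^2)$. By Hoeffding's inequality, the first term is sub-Gaussian at scale $O(\sigma)$. So is the second, because $\Xi$ is $(\Delta\,dis/\sqrt D)$-Lipschitz.

For the third term, (3) gives $|\phi'(v)|\le8v^2/H$. Therefore
$$\mathbb E\|\nabla\Phi\|^2=\frac{dis^2}D\,\mathbb E\phi'(y_1)^2\le\frac{192\,dis^6}{DH^2}=O(\sigma^2).$$
By Lemma 3.1, $\operatorname{Var}\Phi=O(\sigma^2)$, which proves (b).

For (a) we need only the lower tail of $\Phi$, and a standard convexity argument gives it. Let $\mathcal A$ be the set of points on the sphere where $\Phi$ is differentiable, $\Phi\ge\mathbb E\Phi-C\sigma$, and $\|\nabla\Phi\|\le C\sigma$. For large $C$, Chebyshev's and Markov's inequalities give $\mathbb P(\mathcal A)\ge1/2$.

Apply Lemma 3.1 to the distance from $\mathcal A$. With probability at least $1-e^{-u}$, some $z\in\mathcal A$ has $\|Z-z\|=O(\sqrt u)$. Since $\Phi$ is convex on $\mathbb R^D$,
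$$\Phi(Z)\ge\Phi(z)+\langle\nabla\Phi(z),Z-z\rangle\ge\mathbb E\Phi-O(\sigma\sqrt u).$$
Using the three tail bounds with $u+2$ in place of $u$ proves (a). ∎

### A.2 Proof of Lemma 3.5

**The case $dis>Ar$.** Write $\mathbf y=\tau\mathbf g$, where $\mathbf g$ is a standard Gaussian vector and $\tau=\sqrt D\,dis/\|\mathbf g\|$. Call $i$ *regular* if $\frac12\le|g_i|\le2$. These events are independent and have probability above $0.57$.

Since $t\le d\le D$, the following all hold except with probability $O(e^{-ct})$:

- $\tau\ge dis/2$;
- more than half of the first $t$ indices are regular;
- more than half of the first $d$ indices are regular.

On this event $r\le\tau/8$, so $\mathrm{med}\in[\tau/4,4\tau]$ and $\tau/256<\Delta\le\tau/8$. A regular index has $|\hat y_i|<4\tau<H/2$. It therefore contributes at least $(\tau/2-2\Delta)^2\ge dis^2/64$ to $S_0$. Hence $S_0>d\cdot dis^2/128$.

We have $dis^2\ge256C_1r^2$ and $dis\ge\alpha r$. So (5) holds as soon as
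$$tw\ge n_0:=\min\{D,\ 256C_1L/\alpha^2\}=O(D\log(1+\xi)).$$
Earlier rounds have $k=1$ and contribute $O(n_0/w)$ to each sum. Since $k\le t$, the other rounds contribute $O(\sum_tt^2e^{-ct})=O(1)$.

**The case $dis\le Ar$.** Here $\alpha<A$. We first show that
$$(C_2+2)\sqrt{u(\nu)/\nu}\le\alpha/4\quad\text{for all }\nu\ge\nu_0:=MD\xi(1+\xi),\tag{7}$$
where $M$ is a large constant.

The ratio $u(\nu)/\nu$ decreases, because the slope of $u$ as a function of $\ln\nu$ is at most $1/\ln2<u$. Also $\alpha^2\nu_0=M\Lambda(1+\xi)$. So it suffices to show $u(\nu_0)=O(\Lambda+\xi+\log M)$.

This is clear if $\Lambda=D$. If $\xi\ge1$, it follows from $1\le\nu_0/D\le2M\xi^2$. In the remaining case $\alpha^2D>1$, and
$$\Big|\ln\frac{\nu_0}L\Big|\le\ln(2M\Lambda)+|\ln\alpha^{-2}|,\qquad\Big|\ln\frac{\nu_0}D\Big|\le\ln(2M\Lambda)+\ln(\alpha^2D).$$
The claim then follows from $\alpha<A$ and the definition of $\Lambda$. This proves (7).

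In every round, $\nu\ge D(4^{tw/D}-1)$. Thus $\nu\ge\nu_0$ whenever
$$tw\ge n_0:=D\log_4(1+\nu_0/D)\le(M+1)D\log_4(1+\xi).$$
Rounds with $tw<n_0$ contribute $O(n_0/w)$ to the first sum and $O((1+n_0/D)n_0/w)$ to the second.

In a round with $tw\ge n_0$, Lemma 3.2 and (7) show that (6) can fail only if $S\le\mathbb ES-\alpha r^2/4$. By Lemma 3.3(b), $p_t=O(1/(\alpha^2\nu))$, and $p_t=O(1/(\alpha^2\nu)^2)$ if $k=1$.

Let $t_1$ be the first such round, if there is one, with parameters $d_1,k_1,\nu_1$. Then $t_1=O(1+n_0/w)$, $k_1=O(1+n_0/D)$ and $\alpha^2\nu_1\ge1$. The rounds $t\ge t_1$ are of two kinds.

- Those with $k=1$ have $p_t=O((t_1/t)^2)$. They contribute $O(t_1)$ to each sum.
- Those with $k\ge2$ have distinct values $k\ge k_1$, and satisfy $t\le kD/w$ and $p_t=O(\nu_1/(D4^k))$. They contribute $O(k_1d_1/w)=O(t_1)$ to the first sum and $O(k_1t_1)$ to the second.

This proves the first bound. The second follows from $w\le D$ and $\log(1+\xi)\,(1+\log(1+\xi))=O(\xi)$. ∎

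## Appendix B: Proofs of the Lower Bounds

Notation introduced in this appendix is local to it.

### B.1 Proof of Lemma 5.1

We use [7, Theorem 1.2], for the convex hull and for Lebesgue measure restricted to a ball. After rescaling, it states the following.

> Let $X_1,\dots,X_M$ be independent vectors in $\mathbb R^m$ with densities at most $\beta$. For $a,R>0$, the expected volume of $\{z:\|z\|\le R,\ |\langle X_i,z\rangle|\le a\text{ for all }i\}$ is largest when every $X_i$ is uniform on the centered ball of volume $1/\beta$.

**Smoothing.** Let $X'=X+\zeta$ and $Y'=Y+\zeta'$, where $\zeta,\zeta'$ are fresh independent vectors, uniform on $[-1/B,1/B]^m$. A cube of side $2/B$ meets at most $3^m$ of the small cubes. Hence $X'$ and $Y'$ have densities at most $(B/2)^m3^m(4/B)^m=6^m$, a bound that does not depend on $B$. Both lie in $[-1,1]^m$.

We claim that there is $c_2\in(0,1)$, independent of $B$, such that
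$$\mathbb P\{|\langle X',Y'\rangle-\theta|>a\}\ge e^{-L/4},\qquad a=c_2\sqrt{mL}.\tag{8}$$

**Proof of (8).** Suppose not. Let $Q$ be the difference of two independent copies of $Y'$, and put
$$f(z)=\mathbb P\{|\langle X',z\rangle|\le2a\}.$$
By a union bound, $\mathbb Ef(Q)\ge1-2e^{-L/4}$. Take $M=\lceil me^{L/4}\rceil$. Jensen's inequality gives $\mathbb Ef(Q)^M\ge e^{-8m}$.

The vector $Q$ has density at most $6^m$ and norm at most $2\sqrt m$. By Fubini's theorem and the quoted result,
$$e^{-8m}\le6^m\int_{\|z\|\le2\sqrt m}f(z)^M\,dz\le6^m\int_{\|z\|\le2\sqrt m}f_*(z)^M\,dz.\tag{9}$$
Here $f_*$ is defined like $f$, for a vector $U$ uniform on the centered ball of volume $6^{-m}$.

This ball has radius $R=\Theta(\sqrt m)$. The density of $U_1$ is $\Theta(1)(1-v^2/R^2)^{(m-1)/2}$, which is at least $ce^{-Cv^2}$ for $|v|\le R/2$.

Put $\varepsilon=e^{-9}/30$ and $v_0=2c_2\sqrt L/\varepsilon$. Choose $c_2$ small and then $L_0$ large. Since $L_0\le L\le m$, we get $v_0+1\le R/2$ and
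$$\mathbb P\{U_1>v_0\}\ge ce^{-C(v_0+1)^2}\ge e^{-L/8}.$$
Thus $f_*(z)^M\le\exp(-me^{L/8})$ whenever $\|z\|\ge\varepsilon\sqrt m$.

A ball of radius $\rho\sqrt m$ has volume at most $(5\rho)^m$. So for large $L_0$, (9) gives
$$e^{-8m}\le(30\varepsilon)^m+60^m\exp(-me^{L/8})\le2e^{-9m},$$
a contradiction.

**Removing the noise.** Given $X$ and $Y$, the difference $\langle X',Y'\rangle-\langle X,Y\rangle$ is a sum of $m$ independent centered terms of magnitude at most $2/B$. By Hoeffding's inequality, its magnitude exceeds $3\sqrt{mL}/B$ with probability at most $2e^{-L}$.

Take an odd $B\ge6/c_2$ and $c_1=c_2/2$. The probability in the lemma is then at least $e^{-L/4}-2e^{-L}\ge e^{-L/2}$. ∎

### B.2 Proof of Lemma 5.2

Write $L$ for $L'$, and assume $L_0\ge16/c_1^2$. Put
$$W=mB^{2K},\qquad V=B^{K+1},\qquad s=\big\lfloor c_1V\sqrt{mL}/2\big\rfloor.$$
Then $V\sqrt m\le c_1V\sqrt{mL}/4\le s\le W/2$. If $c_0$ is small, the hypotheses force $m$ to be large, $W\le2^{m/1000}$, and $h:=\lceil3\sqrt W\rceil\le2^w$.

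**The input distribution.** Alice has $x=\sum_{i=0}^{K-1}B^ix^{(i)}$ and Bob has $y=\sum_{i=0}^{K-1}B^iy^{(i)}$. All digit vectors are independent and uniform on $\{-\frac{B-1}2,\dots,\frac{B-1}2\}^m$. Write $x_{\le i}$ and $x_{>i}$ for the partial sums. A public integer $\theta$ is independent and uniform on $[-W,W]$. Define
$$\mathcal E=\{|\langle x,y\rangle-\theta|\le s\}.$$
Since $|\langle x,y\rangle|\le W/4$, this event is independent of $(x,y)$, and
$$\mathbb P(\mathcal E)=\frac{2s+1}{2W+1}\ge\frac1{3W}.\tag{10}$$

**The protocol.** Alice sends $\|x\|^2$. The players then run the scheme twice, on $\mathbf o=(x,0)$ and $\mathbf q_\pm=(\pm y,h)$, padded with zeros, with
$$r_\pm^2=\|x\|^2+\|y\|^2+h^2\mp2\theta-4s>0.$$
The protocol *passes* if both runs reject. We have $dis_\pm^2\le17W$ and
$$dis_\pm^2-r_\pm^2=4s\mp2(\langle x,y\rangle-\theta).$$

On $\mathcal E$, both gaps are at least $s/(17W)\ge\alpha$. By Markov's inequality, we can cut the protocol off after $\ell=O(wT(\alpha))$ bits and keep $\mathbb P(\text{pass}\mid\mathcal E)\ge0.9$. A run that is cut off does not pass.

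If $|\langle x,y\rangle-\theta|\ge2s$, one of the two instances is positive. For each such $(x,y,\theta)$, the protocol passes with probability at most $\delta$.

Suppose for a contradiction that $\ell\le mK/100$.

**A pair of digits about which little is known.** Fix the seed and $\theta$, and let $\mathcal X\times\mathcal Y$ be the rectangle containing $(x,y)$. Put
$$a_i=\log_2\big(B^m\,\mathbb P_{\mathcal X}(x^{(i)}\mid x_{>i})\big),$$
where $\mathbb P_{\mathcal X}$ is the uniform law on $\mathcal X$, evaluated at the actual digits of $x$. Define $b_i$ from $y$ and $\mathcal Y$ in the same way. By the chain rule, the rectangle has measure $2^{-\sum_i(a_i+b_i)}$.

Let $\lambda=m/100$. Each of the events $a_i<-\lambda$, $b_i<-\lambda$ and $\sum_i(a_i+b_i)>\ell+\lambda$ has probability at most $2^{-\lambda}$. By (10), their union has probability at most $3W(2K+1)2^{-\lambda}\le0.01$ given $\mathcal E$.

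Outside this union, the $2K$ numbers $a_i+\lambda$ and $b_i+\lambda$ are nonnegative and sum to at most $0.04mK$. So at most $0.04K$ of them exceed $m$. By averaging, there is a fixed pair $(i,j)$ with $i+j=K-1$ and
$$\mathbb P(a_i\le m,\ b_j\le m\mid\mathcal E)\ge0.95.$$

**Refining the rectangles.** Put $X=x_{\le i}/B^{i+1}$ and $Y=y_{\le j}/B^{j+1}$. Then
$$\langle x,y\rangle=F+G+V\langle X,Y\rangle,\qquad F=\langle x,y_{>j}\rangle,\quad G=\langle x_{>i},y_{\le j}\rangle.\tag{11}$$

A *parent* specifies the seed, $\theta$, the rectangle, $x_{>i}$ and $y_{>j}$. A *cell* further specifies $F$, $G$, and whether each of $a_i\le m$ and $b_j\le m$ holds. Within a parent, each of these four items depends on $x$ alone or on $y$ alone. Hence $x$ and $y$ are independent given a cell. Here we do not condition on $\mathcal E$.

Call a cell *heavy* if its probability given its parent is at least $2^{-m}$. A parent has at most $4W^2$ cells, so by (10),
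$$\mathbb P(\text{not heavy}\mid\mathcal E)\le12W^32^{-m}\le0.01.$$

Call a cell *near* if $|F+G-\theta|\le2s$. This event depends only on $(x,y,\theta)$. Since $\theta$ is uniform and independent of $(x,y)$,
$$\mathbb P(\text{near})\le2\,\mathbb P(\mathcal E).$$
Given $\mathcal E$, the pair $(x,y)$ is still uniform, so $\mathbb E[\langle X,Y\rangle^2\mid\mathcal E]\le m/144$. Since $s\ge V\sqrt m$, (11) and Chebyshev's inequality give $\mathbb P(\text{near}\mid\mathcal E)\ge0.99$.

Call a cell *good* if it is heavy and near, has $a_i,b_j\le m$, and the protocol passes on it. The estimates above give $\mathbb P(\text{good})\ge\mathbb P(\mathcal E)/2$.

**The contradiction.** In a good cell, each value of $x^{(i)}$ has conditional probability at most $2^m\cdot2^mB^{-m}=(4/B)^m$. The same holds for $y^{(j)}$. These digit vectors index the small cubes that contain $X$ and $Y$. By Lemma 5.1 and (11), the event $|\langle x,y\rangle-\theta|\ge2s$ has probability at least $e^{-L/2}$ in every good cell. Therefore
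$$\tfrac12e^{-L/2}\,\mathbb P(\mathcal E)\le\mathbb P\big(\text{pass, near, }|\langle x,y\rangle-\theta|\ge2s\big)\le\delta\,\mathbb P(\text{near})\le2e^{-L}\,\mathbb P(\mathcal E).$$
This is false for $L\ge L_0$. Hence $\ell>mK/100$. ∎

### B.3 Proof of Theorem 5.3(a) for $\alpha>\alpha_0$

It suffices to prove $wT(\alpha)=\Omega(L/\alpha^2)$. Since $T(\alpha)\ge2/3$, we may assume $\alpha^2\le D$. We use the following standard form of reverse hypercontractivity [3].

> If $g,g'$ are standard Gaussian vectors with coordinatewise correlation $1-\varepsilon\in(0,1)$, then for all measurable $\mathcal X,\mathcal Y$,
> $$\mathbb P\{g\in\mathcal X,\ g'\in\mathcal Y\}\ge\big(\mathbb P\{g\in\mathcal X\}\,\mathbb P\{g'\in\mathcal Y\}\big)^{1/\varepsilon}.$$

Obtain $\mathbf o$ and $\mathbf q$ from $g,g'\in\mathbb R^D$ by clipping each coordinate to $[-1,1]$, multiplying by $2^w$, and rounding. Put $r^2=\lfloor4^{w-1}D/(1+\alpha)^2\rfloor$. Since $2^w\ge D$,
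$$r\ge\frac{2^w\sqrt D}{4(1+\alpha)}\ge2\sqrt D.$$

First let $g,g'$ be independent. The clipped coordinates have mean squared difference above $1/2$, so $dis\ge2^{w-1}\sqrt D\ge(1+\alpha)r$ with probability at least $0.9$. The protocol, cut off after $\ell=O(wT(\alpha))$ bits, then rejects with probability at least $1/2$. So with probability at least $1/4$ over the seed, it has a rejecting rectangle of product measure at least $2^{-\ell-2}$.

Now let the correlation be $1-\varepsilon$, with $\varepsilon=10^{-4}(1+\alpha)^{-2}$. Except with probability $e^{-2D}$, we have $\|g-g'\|\le3\sqrt{2\varepsilon D}$, and then $dis\le2^w\|g-g'\|+\sqrt D\le r$. Bounding the probability of rejection from both sides gives
$$\tfrac14\,2^{-(\ell+2)/\varepsilon}\le\delta+e^{-2D}\le2e^{-L}.$$
Since $L\ge L_0$, we obtain $\ell+2\ge\varepsilon L=\Omega(L/\alpha^2)$. ∎

### B.4 Proof of Theorem 5.3(b)

Let $\mathbb P_\rho$ be the law under which the pairs $(o_i,q_i)$ are independent pairs of uniform signs with correlation $\rho$. We use [14, inequality (10)], applied for each seed.

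> For $\rho\in[-1,1]$ and any protocol of at most $\ell$ bits, the relative entropy of the transcript under $\mathbb P_\rho$ with respect to that under $\mathbb P_0$ is at most $\rho^2\ell$ bits.

Fix $r^2=2D+\lceil10\sqrt D\rceil$. Under $\mathbb P_\rho$, the variable $dis^2$ has mean $2D(1-\rho)$ and variance at most $4D$. Hence $\mathbb P_0(\text{reject})\le0.04+\delta\le0.1$.

For $4\le j\le J-4$, put $\alpha=2^{-j}\ge16/\sqrt D$ and $\rho=-8\alpha$. By Chebyshev's inequality, with $\mathbb P_\rho$-probability at least $0.99$,
$$dis^2\ge2D(1+7\alpha)\ge2D(1+\alpha)^3\ge(1+\alpha)^2r^2.$$

Call $j$ *exceptional* if $wT(2^{-j})\le c_3\,4^j\log_2J$, where $c_3$ is a small constant. For such $j$, Markov's inequality shows that the protocol rejects within $\ell_j=4^j(\log_2J)/512$ bits with $\mathbb P_\rho$-probability at least $0.8$.

Apply the quoted bound and Pinsker's inequality to the first $c_44^j$ bits, where $c_4$ is another small constant. The protocol rejects within that many bits with $\mathbb P_\rho$-probability at most $0.2$.

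Let $\mathcal F_j$ be the event that it rejects with a transcript length in $(c_44^j,\ell_j]$. Then $\mathbb P_\rho(\mathcal F_j)\ge1/2$. The quoted bound for the first $\ell_j$ bits, together with data processing, gives
$$\tfrac12\log_2\frac1{\mathbb P_0(\mathcal F_j)}-1\le\rho^2\ell_j=\tfrac18\log_2J.$$
Thus $\mathbb P_0(\mathcal F_j)\ge J^{-1/4}/4$.

The protocol, the threshold and $\mathbb P_0$ are the same for all $j$, and each length lies in $O(\log\log J)$ of the intervals $(c_44^j,\ell_j]$. Summing over $j$ shows that there are $O(J^{1/4}\log\log J)=O(\sqrt J)$ exceptional indices. Since $\log J=\Theta(\log\log D)$, part (b) follows. ∎
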